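# Unknown Transitions Are Asymptotically Free in Reinforcement Learning with Heavy-Tailed Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

When rewards have only a bounded $(1+\epsilon)$-th moment, worst-case regret bounds are dominated by the cost of learning the rewards. We ask whether this holds in each individual environment, down to the leading constant. For $\epsilon<1$ it does. For every communicating transition kernel $P$, the minimax regret of a learner who knows $P$ is asymptotic to $\mathfrak C(P)T^{1/(1+\epsilon)}$. A single learner who does not know $P$ attains the same constant on every kernel. The statement fails at $\epsilon=1$ by an arbitrarily large factor. We also show that $\mathfrak C(P)$ is NP-hard to approximate within a power of the number of states. Our main tool is a black-box reduction that hides the error of an estimated model in the tails of the rewards.

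## 1 Introduction

Rewards in finance, routing and scheduling can have infinite variance. Bubeck et al. (2013) analyzed bandits under a bound on the $(1+\epsilon)$-th moment, and Zhuang and Sui (2021) brought this model to Markov decision processes (MDPs). With $S$ states, $A$ actions and diameter $D$, their Heavy-UCRL2 has regret $\tilde O(DS\sqrt{AT}+(SAT)^{1/(1+\epsilon)})$. They also give a lower bound of order $T^{1/(1+\epsilon)}$, and conclude that rewards are asymptotically harder to learn than transitions.

That conclusion concerns the hardest MDP of a given size. Their experiments suggest a finer question, since they fix an environment and give it heavy-tailed rewards. *In a fixed environment, how much is it worth to be told the dynamics?* A learner who knows the dynamics may exploit them in ways that optimism does not. The regret it can achieve may be far below the worst-case bound, so that bound does not answer the question.

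Later work treats linear MDPs (Huang et al., 2023) and adversarial losses (Chen et al., 2026). The closest result we know is that of Zhao et al. (2026), whose upper bounds for known and unknown transitions have the same heavy-tail term, up to constants and logarithms. Their comparison is between two upper bounds. It does not compare against the best regret attainable on the kernel at hand. An existing reduction to known dynamics, for adversarial MDPs with full information, uses bonuses and restarts the base learner as the model improves (Schlisselberg et al., 2026). We avoid restarts, since they can cost at least a constant factor.

**Our Contribution.** We prove that for $\epsilon<1$, knowing the dynamics has no first-order value in any communicating MDP. One learner matches the known-kernel minimax regret within a factor $1+o(1)$ on every kernel. We show that this is impossible at $\epsilon=1$. We also show that the leading constant exists but is NP-hard to approximate. Accordingly, our proof is a reduction that never evaluates the constant.

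## 2 Problem Statement

An MDP has $S$ states, each with a finite nonempty action set, and some state has at least two actions. Let $\mathcal X$ be the set of state-action pairs. Playing $x=(s,a)$ gives a next state drawn from $P_x$ and an independent reward $r\sim\nu_x$. We write $P_xh=\sum_{s'}P_x(s')h(s')$. Kernels are communicating, and the initial state $s_1$ is fixed.

Let $\epsilon\in(0,1]$, $p=1+\epsilon$, $q=p/\epsilon$ and $v>0$. The reward laws $\nu$ are *admissible* if
$$\mu_x:=\mathbb E r\in[0,1]\quad\text{and}\quad \mathbb E|r-\mu_x|^p\le v\qquad\text{for all }x .$$
Learners know $\epsilon$, $v$ and the horizon $T$. With $\rho^*$ the optimal average reward, define
$$\mathrm{Reg}_T(\mathsf A,P)=\sup_{\nu\text{ admissible}}\Big(T\rho^*-\mathbb E\sum_{t=1}^T\mu_{x_t}\Big),\qquad R_T^*(P)=\inf_{\mathsf A}\mathrm{Reg}_T(\mathsf A,P).$$
The infimum is taken after $P$ is fixed, so $R_T^*(P)$ is the minimax regret with known dynamics.

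Episodic MDPs are included: keep the reachable (step, state) pairs and return to $s_1$ after the last step. Our learner does not need the list of reachable states.

**Notation.** Let $\mathcal P_\kappa$ be the set of communicating kernels whose nonzero entries are at least $\kappa$. The letter $C$ denotes constants depending only on $(\epsilon,v,\kappa,|\mathcal X|)$, and "large $T$" refers to a threshold with the same dependence. The constants $c_0,C_0>0$ are absolute. Constants may change between occurrences.

A *class* $\gamma\subseteq\mathcal X$ is the set of pairs played in a recurrent class of a deterministic stationary policy. Classes depend only on the support of $P$. If $u^\gamma$ is the stationary distribution on $\gamma$, then $\rho^*=\max_\gamma\langle u^\gamma,\mu\rangle$. For a second kernel $P'$ we write $u'^\gamma$.

A *bias function* for $(P,\mu)$ is a function $h$ on states with
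$$\Delta_x:=\rho^*+h(s)-\mu_x-P_xh\ \ge 0\qquad\text{for all }x=(s,a).\tag{1}$$
There is one with values in $[0,D]$, where $D\le C$ is the diameter (Puterman, 1994; Jaksch et al., 2010).

## 3 Algorithms

A model $P'$ estimated from $n$ steps has error about $n^{-1/2}$. Simply trusting it gives an overhead bound of $n+T/\sqrt n\ge T^{2/3}$, which is negligible only for $\epsilon<1/2$. We reach every $\epsilon<1$ by running a known-kernel learner inside a corrected simulation of $P'$.

### 3.1 Heavy-Sim

The simulation uses three devices.

**Correcting the means.** We add $(P_x-P'_x)\hat h$ to the mean reward of $x$, where $\hat h$ is an estimated bias function. The remaining error is a product of two estimation errors. This idea comes from potential-based shaping (Ng et al., 1999) and doubly robust evaluation (Jiang and Li, 2016).

**Hiding the correction in the tail.** One observed transition estimates the correction without bias, but its noise would enlarge $v$ by a constant. Instead, with probability $1/b$, we add a sum of $b$ such estimates. This has the right mean and $p$-th moment $O(b^{p/2-1})$, which tends to zero when $p<2$.

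**Supplying the samples.** Real observations wait in queues, as in the delayed-feedback reduction of Joulani et al. (2013). We decompose the simulated visit counts online into stationary flows, and replay each flow in the real MDP.

For $\epsilon<1$, set
$$n=\big\lceil T^{2p/(5p-2)}\big\rceil,\quad b=\lceil\sqrt n\,\rceil,\quad \lambda=T^{-\epsilon(1-\epsilon)/16},\quad \iota=\log T,\quad \eta=\iota/\sqrt n .$$

**Algorithm 1: Heavy-Sim$(P',\mathsf A)$.** The input is a model $P'$ and a learner $\mathsf A$ with horizon $\tilde T\ge T$. Let $k=\tilde T/T$.

1. Play uniformly random actions until every pair has been played $n+\lceil n\iota\rceil$ times.
2. Let $\hat\mu_x$ be the median-of-means estimate, at confidence $1-1/T$, from the first $n$ rewards of $x$, projected onto $[0,1]$. Let $\hat h$ be a bias function for $(P',\hat\mu)$ with values between $0$ and the diameter of $P'$.
3. Keep two first-in-first-out queues for each $x$. One receives its rewards after the first $n$. The other receives all its observed next states.
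4. Set $z=0\in\mathbb R^{\mathcal X}$, start $\mathsf A$ at $s_1$, and repeat $\tilde T$ times:
   - Let $\mathsf A$ choose $x$. Draw independent $I\sim\mathrm{Ber}(1/k)$ and $J\sim\mathrm{Ber}(1/b)$.
   - If $I=1$, dequeue a reward $r$ of $x$. If also $J=1$, dequeue $b$ next states $s'_1,\dots,s'_b$ of $x$.
   - Give $\mathsf A$ a fresh next state drawn from $P'_x$ and the reward
$$\tilde r=\frac{\lambda+k^{-1/q}\hat\mu_x+k^{1/p}I\,(Y-\hat\mu_x)}{1+2\lambda},\qquad Y=r+J\sum_{i=1}^b\big(\hat h(s_i')-P'_x\hat h\big).$$
   - Add $1/k$ to $z_x$. While some class $\gamma$ has $z\ge n$ on all its pairs, subtract $nu'^\gamma$ from $z$ and play a real *block*: act uniformly at random until reaching a state of $\gamma$, then follow $\gamma$ for $\lceil(1+2\lambda)n\rceil$ steps.

If a queue cannot meet a request, or a state outside the model appears, the algorithm aborts. After aborting or finishing, it acts at random. Learning uses only $k=1$. Larger $k$ serves to prove that the leading constant exists.

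### 3.2 Heavy-Minimax

Heavy-Minimax, denoted $\mathsf U$, plays $n$ uniformly random actions and forms the empirical kernel $\hat P$ on the states it has seen. It selects a horizon-$T$ learner $\mathsf A$ with $\mathrm{Reg}_T(\mathsf A,\hat P)\le R_T^*(\hat P)+1$ and runs Heavy-Sim$(\hat P,\mathsf A)$. If $\hat P$ is not a well-defined communicating kernel, it acts at random.

## 4 Theoretical Results

We state the results here and prove them in the appendix.

### 4.1 Upper bounds

**Theorem 1.** *Let $\epsilon<1$. Let $P,P'\in\mathcal P_\kappa$ have the same support and differ by at most $\eta$ in each entry. For large $T$, every $\tilde T\ge T$, every $\mathsf A$ and every real starting state,*
$$\mathrm{Reg}_T\big(\text{Heavy-Sim}(P',\mathsf A),P\big)\le(1+6\lambda)\,(T/\tilde T)^{1/p}\,\mathrm{Reg}_{\tilde T}(\mathsf A,P')+Cn\iota^2 .$$

Nothing is assumed about how $\mathsf A$ works. This lets us apply the theorem to a minimax learner, which gives our main result.

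**Theorem 2.** *Let $\epsilon<1$. For every communicating $P$, the limit*
$$\mathfrak C(P)=\lim_{T\to\infty}R_T^*(P)/T^{1/p}$$
*exists in $(0,\infty)$. The learner $\mathsf U$, which knows neither $P$ nor $\kappa$, satisfies*
$$R_T^*(P)\le\mathrm{Reg}_T(\mathsf U,P)\le\big(1+CT^{-\epsilon(1-\epsilon)/16}\big)R_T^*(P)$$
*for all $P\in\mathcal P_\kappa$ and large $T$.*

**Comparison with optimism.** Per-pair bonuses, as used in Heavy-UCRL2, can miss this benchmark by a power of $S$. Let $s_1$ offer a self-loop and a deterministic ring of $S$ pairs. There are two classes, so Lemma 4 below gives $\mathfrak C(P)\le C_0v^{1/p}$.

Now consider the rule that knows $P$, adds $v^{1/p}N_x^{-1/q}$ to the estimate of a pair played $N_x$ times, and picks the class with the larger average. Let noiseless rewards favor the loop by $d=\frac12v^{1/p}(S^{1/q}-1)(2/T)^{1/q}$. Once the loop has been played $T/2$ times, the rule always picks the ring. Its regret is at least $d(T/2-1)$, which is of order $(S^{1/q}-1)(vT)^{1/p}$.

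### 4.2 The leading constant

One might hope to express $\mathfrak C(P)$ through an entropy or a coverage coefficient. Unless $\mathrm P=\mathrm{NP}$, no efficiently computable quantity is accurate even up to polylogarithmic factors.

**Theorem 3.** *Fix a rational $\epsilon\in(0,1)$ and $0<c<1/q^2$. Given a rational communicating kernel $P$, it is NP-hard to output a number in $[\mathfrak C(P),S^c\,\mathfrak C(P)]$.*

The proof embeds a feedback graph (Mannor and Shamir, 2011) into an MDP resembling a mediator-feedback problem (Eldowa et al., 2024). Boone and Maillard (2025) prove hardness results for a different quantity, the coefficient of $\log T$ in instance-dependent regret.

### 4.3 Lower bound for finite variance

For $D\ge2$ and $\theta\in\Theta=(\frac1{2D},\frac1D)^3$, let $P_\theta$ be the following version of the two-state MDP of Jaksch et al. (2010). In state $0$, action $a\in\{1,2\}$ moves to state $1$ with probability $\theta_a$. State $1$ has one action, which moves to state $0$ with probability $\theta_0$.

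**Theorem 4.** *Let $\epsilon=1$. For every sequence of learners $(\mathsf A_T)$ and Lebesgue-almost every $\theta\in\Theta$,*
$$\limsup_{T\to\infty}\frac{\mathrm{Reg}_T(\mathsf A_T,P_\theta)}{R_T^*(P_\theta)}\ge c_0\sqrt{D/v}.$$

Since $D$ is arbitrary, the condition $\epsilon<1$ in Theorem 2 is sharp.

## 5 Conclusion & Discussion

Under a $(1+\epsilon)$-th moment bound, transitions can be learned at no first-order cost in every environment if and only if $\epsilon<1$. This gives an exact form to the dominance of rewards observed by Zhuang and Sui (2021).

The result is asymptotic and concerns expected regret. Our lower-order constants depend on $\kappa$ and can be exponential in $S$. Heavy-Sim is explicit, but Heavy-Minimax calls a known-kernel minimax learner, for which we give no efficient implementation. The exact second-order cost of unknown transitions remains open.

## A Proof of Theorem 1

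### A.1 Preliminaries

We use three standard facts about kernels in $\mathcal P_\kappa$.

- **(M1)** Under uniformly random actions, from any state, any given pair is played within $S$ steps with probability at least $1/C$.
- **(M2)** For $x\in\gamma$ we have $u^\gamma_x\ge1/C$. While $\gamma$ is followed, the count $N_x(t)$ minus $tu_x^\gamma$ is within $C$ of a mean-zero martingale with increments bounded by $C$.
- **(M3)** For $P,P'$ as in Theorem 1, $\|u^\gamma-u'^\gamma\|_\infty\le C\eta$.

To see (M2) and (M3), note that hitting times within $\gamma$ have mean at most $C$. This bounds $u_x^\gamma$ from below and gives a solution of the Poisson equation $g(s)-P_yg=\mathbf 1\{y=x\}-u_x^\gamma$, for $y=(s,a)\in\gamma$, with $\|g\|_\infty\le C$. Summing the equation along the path gives (M2). Averaging it against $u'^\gamma$ gives (M3).

Next we record relations between the parameters. The exponent $a=2p/(5p-2)$ satisfies
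$$a>\frac12,\qquad a\Big(\frac32+\frac1q\Big)=1,\qquad \frac1p-a=\frac{(2-p)(2p-1)}{p(5p-2)}\ge\frac{1-\epsilon}8 .$$
Put $\zeta=(\iota/n)^{1/q}$. Since $n\ge\sqrt T$, $b\ge T^{1/4}$ and $q>2$, for large $T$ we have
$$\max\{\sqrt{T\iota},\ b\iota/\lambda\}\le n,\qquad T\eta\zeta\le n\iota^2\le\lambda T^{1/p},\qquad \eta\le\zeta,\qquad \zeta+b^{1/2-1/p}=o(\lambda).\tag{2}$$

For $z\in\mathbb R^{\mathcal X}$, define its *imbalance* by $(Bz)(s)=\sum_az_{(s,a)}-\sum_xz_xP_x(s)$. Define $B'$ likewise from $P'$. Note that $Bu^\gamma=0$.

**Lemma 1.** *If $z\ge0$ and its support contains no class, then $\|z\|_1\le C\|Bz\|_1$.*

*Proof.* Let $U$ be the support and $W_{-1}=\emptyset$. Let $W_j$ be the set of states $s$ such that every $(s,a)\in U$ enters $W_{j-1}$ with positive probability. These sets increase.

Suppose they stabilize at a proper subset $W$ of the states. Then every state outside $W$ has a pair in $U$ that stays outside $W$, and these pairs contain a class. This is excluded, so each state has a least index $j(s)<S$ with $s\in W_{j(s)}$.

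Let $g(s)=(\kappa/2)^{j(s)}\le1$. For $x=(s,a)\in U$ we have $j(s)\ge1$ and $P_xg\ge\kappa(\kappa/2)^{j(s)-1}=2g(s)$. Hence
$$\|Bz\|_1\ge-\langle Bz,g\rangle=\sum_{x=(s,a)}z_x\big(P_xg-g(s)\big)\ge(\kappa/2)^S\|z\|_1.\qquad\blacksquare$$

The next lemma is a Hoffman-type error bound that is uniform over $\mathcal P_\kappa$.

**Lemma 2.** *Suppose $e_x:=\mu_x+P_xg-g(s)-\rho^*\le\delta$ for all $x=(s,a)$, where $\delta\ge0$. Then there is a bias function $h$ with $\|h-g\|_\infty\le C\delta$.*

*Proof.* Consider the linear program $\max\{\langle z,e\rangle:z\ge0,\ Bz\le\mathbf 1\}$, for which $z=0$ is feasible. From any feasible $z$, subtract multiples of the vectors $u^\gamma$, keeping $z\ge0$, until the support contains no class. This preserves $Bz$. It does not decrease the objective, because $\langle u^\gamma,e\rangle=\langle u^\gamma,\mu\rangle-\rho^*\le0$.

The entries of $Bz$ sum to zero, so $\|Bz\|_1\le2S$. By Lemma 1 the value of the program is at most $C\delta$. Duality gives $f\ge0$ with $\sum_sf(s)\le C\delta$ and $f(s)-P_xf\ge e_x$ for all $x=(s,a)$. Take $h=g+f$. $\blacksquare$

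### A.2 The simulated rewards are admissible

For each pair, draw in advance an i.i.d. sequence of rewards and an independent i.i.d. sequence of next states. The $i$-th real play of the pair reveals the $i$-th entries.

The median-of-means bound (Bubeck et al., 2013, Lemma 2) gives $\|\hat\mu-\mu\|_\infty\le C\zeta$ with probability at least $1-C/T$. The complement contributes at most $C$ to the regret. From now on, condition on the first $n$ rewards of every pair and assume this bound holds.

Define the *ideal simulation* to read the sequences in queue order, whether or not the entries have been revealed. It agrees with the actual simulation until an abort. Distinct visits use disjoint entries and independent coins. Thus the ideal simulation is exactly a run of $\mathsf A$ on an MDP with kernel $P'$ and independent, stationary rewards.

The mean of $Y$ is
$$\mu'_x=\mu_x+(P_x-P'_x)\hat h\ \in[-C\eta,\,1+C\eta].$$
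So by (2),
$$\mathbb E\tilde r=\frac{\lambda+k^{-1/q}\mu'_x}{1+2\lambda}\in[0,1].\tag{3}$$

Let $Z$ be the sum of $b$ terms in $Y$. Then $\|Z\|_2\le C(\sqrt b+b\eta)\le C\sqrt b$, so $\|JZ\|_p\le Cb^{1/2-1/p}$. Also
$$(1+2\lambda)(\tilde r-\mathbb E\tilde r)=k^{1/p}I(Y-\mu'_x)+k^{1/p}(I-1/k)(\mu'_x-\hat\mu_x).$$
Since $\|k^{1/p}I\|_p=1$, the right side has $L^p$ norm at most
$$\|Y-\mu'_x\|_p+2|\mu'_x-\hat\mu_x|\le v^{1/p}+Cb^{1/2-1/p}+C\zeta\le(1+2\lambda)v^{1/p}.$$
The simulated rewards are therefore admissible.

### A.3 Simulated regret controls the real gaps

By (M3), the optimal average rewards of $(P',\hat\mu)$ and $(P,\mu)$ differ by at most $C\zeta$. So Lemma 2 applies to $g=\hat h$ with $\delta=C\zeta$. It gives a bias function $h$ for $(P,\mu)$ with $\|h-\hat h\|_\infty\le C\zeta$. Its gaps (1) lie in $[0,C]$, and
$$\mu'_x+P'_xh-h(s)=\rho^*-\Delta_x+(P_x-P'_x)(\hat h-h).\tag{4}$$
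The last term is at most $\xi:=C\eta\zeta$ in absolute value.

Let $\gamma$ be an optimal class for $(P,\mu)$. Then $\langle u^\gamma,\Delta\rangle=0$, so $\Delta$ vanishes on $\gamma$. Averaging (4) against $u'^\gamma$ shows that the optimal average reward of $(P',\mu')$ satisfies $\rho'\ge\rho^*-\xi$.

Let $\tilde N$ be the vector of visit counts of the ideal simulation. Summing (4) along its path gives
$$\tilde T\rho'-\mathbb E\langle\tilde N,\mu'\rangle\ge\mathbb E\langle\tilde N,\Delta\rangle-2\tilde T\xi-C .$$
By (3) and admissibility, the left side is at most $(1+2\lambda)k^{1/q}\mathrm{Reg}_{\tilde T}(\mathsf A,P')$. Dividing by $k$ and using (2),
$$\mathbb E\langle\tilde N,\Delta\rangle/k\le(1+2\lambda)k^{-1/p}\,\mathrm{Reg}_{\tilde T}(\mathsf A,P')+Cn\iota^2.\tag{5}$$

### A.4 The queues do not run out

For the analysis, let the real process continue past time $T$ until the simulation stops. Each block removes mass $n$ from $z$, so there are at most $T/n$ blocks. Write $\tilde N(t)$ for the counts after $t$ simulated steps. Each of the following events has probability at least $1-C/T$.

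**(E1)** *In every block, following $\gamma$ plays each $x\in\gamma$ between $(1+\lambda)nu'^\gamma_x$ and $(1+3\lambda)nu'^\gamma_x$ times.* This follows from (M2), (M3), Azuma's inequality and a union bound, since $\sqrt{\iota/n}\le\eta=o(\lambda)$.

**(E2)** *For all $t\le\tilde T$, $\|B'\tilde N(t)\|_1/k\le Cn$.* Each coordinate of $B'\tilde N(t)$ is within $1$ of a martingale with increments bounded by $1$. The maximal Azuma inequality bounds it by $C(\tilde T\iota)^{1/2}\le Ckn$.

**(E3)** *For all $x$ and $j$, the first $j$ simulated visits to $x$ request at most $(1+\lambda)j/k+n$ items from each of its queues.* The request sizes $w_i$ are i.i.d. in $[0,b]$ with mean $1/k$. Hence
$$\exp\Big(\frac\lambda b\sum_{i\le j}w_i-\frac{(e^\lambda-1)j}{kb}\Big)$$
is a supermartingale. By Ville's inequality it stays below $T$ with probability at least $1-1/T$. Now use $e^\lambda-1\le\lambda+\lambda^2$ and $b\iota/\lambda\le n$.

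Assume all three events. After each completed simulated step, the set $\{x:z_x\ge n\}$ contains no class, and $B'z=B'\tilde N(t)/k$. Apply Lemma 1, for $P'$, to the restriction of $z$ to this set. The other coordinates have total mass at most $n|\mathcal X|$, so (E2) gives $\|z\|_1\le Cn$.

By (E1), just before the $j$-th simulated visit to $x$, each queue of $x$ has received at least
$$n\iota+(1+\lambda)(j/k-Cn)$$
items. For large $T$ this exceeds the demand in (E3), so there is no abort. The blocks last at least $(1+2\lambda)(T-Cn)\ge T$ steps in total, so the run covers the real horizon.

### A.5 Total regret

By (1), the real regret is at most $\mathbb E\sum_{t\le T}\Delta_{x_t}+C$. Since $\Delta\ge0$, on the three events we may extend the sum over the whole run. The contributions are as follows.

- Step 1 and the travel at the start of blocks contribute at most $C(n\iota+T/n)\le Cn\iota$ in expectation, by (M1).
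- The remaining steps contribute at most $(1+3\lambda)\langle\tilde N,\Delta\rangle/k$. This uses (E1) and the fact that the subtracted vectors $nu'^\gamma$ sum to at most $\tilde N/k$ coordinatewise.
- Failure of one of the events contributes at most $C$.

Combining these with (5) and $(1+3\lambda)(1+2\lambda)\le1+6\lambda$ proves the theorem. $\blacksquare$

## B Proof of Theorem 2

We first bound $R_T^*(P)$ from both sides. Both lemmas hold for all $\epsilon\in(0,1]$.

Following Bubeck et al. (2013), our lower bounds use rare jumps. For small $\beta$, the laws
$$\tfrac12\pm\big(v/(2\beta)\big)^{1/p}\,\mathrm{Ber}(\beta)\tag{6}$$
are admissible, with means $\frac12\pm\delta_\beta$, where $\delta_\beta=(v/2)^{1/p}\beta^{1/q}$.

**Lemma 3.** *For $P\in\mathcal P_\kappa$ and large $T$, $R_T^*(P)\ge T^{1/p}/C$.*

*Proof.* Every pair $(s,a)$ lies in a class: play $a$ at $s$ and head toward $s$ elsewhere. Take a pair $x$ at a state with at least two actions. One class gives it mass $u\ge1/C$, and another avoids it.

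Give $x$ one of the laws (6) with $\beta=u/(2T)$, and give all other pairs reward $\frac12$. The two regrets are at least $\delta_\beta(uT-\mathbb E_+N_x)$ and $\delta_\beta\mathbb E_-N_x$. The two runs can be coupled to agree unless a jump occurs, which has probability at most $u/2$. So $\mathbb E_+N_x-\mathbb E_-N_x\le uT/2$, and the regrets sum to at least $\delta_\beta uT/2$. $\blacksquare$

**Lemma 4.** *Let $P$ have $K$ classes. Suppose every nonempty set $\mathcal I$ of classes has a mixture $y=\sum_{\gamma\in\mathcal I}\omega_\gamma u^\gamma$ such that*
$$\sum_{x\in\gamma}u_x^\gamma\,(u^\gamma_x/y_x)^\epsilon\le\Gamma\qquad\text{for all }\gamma\in\mathcal I.\tag{7}$$
*Then $\limsup_TR_T^*(P)/T^{1/p}\le C_0(v\Gamma)^{1/p}(\log K)^{1/q}$. Uniform weights always give $\Gamma=K^\epsilon$.*

*Proof.* We use phased elimination (Auer and Ortner, 2010). For $1\le j\le\log_2T$, set
$$T_j=2^j,\qquad\ell_j=\lceil8\log(KT/T_j)\rceil,\qquad e_j=(8v\Gamma)^{1/p}(\ell_j/T_j)^{1/q},$$
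and let $e_0=1$.

In phase $j$, take the mixture for the surviving classes. Travel to each survivor $\gamma$, and follow it until every $x\in\gamma$ has been played at least $T_j\omega_\gamma u_x^\gamma+\ell_j$ times. By (M2) and Azuma's inequality, this takes expected time at most $2T_j\omega_\gamma+C\ell_j$. Together the phases cover the horizon.

From the new rewards of each $x$, form $\ell_j$ groups of size $\lceil T_jy_x/\ell_j\rceil$. The group averages give $\ell_j$ independent estimates of $\langle u^\gamma,\mu\rangle$.

For independent centered variables, $\mathbb E|\sum X_i|^p\le2\sum\mathbb E|X_i|^p$ (von Bahr and Esseen, 1965). By (7), each estimation error therefore has $p$-th moment at most $2v\Gamma(\ell_j/T_j)^\epsilon=e_j^p/4$. By the Markov and Hoeffding inequalities, the median errs by more than $e_j$ with probability at most $e^{-\ell_j/8}$.

Say that the phase *fails* if this happens for some survivor. This has probability at most $T_j/T$. Keep the classes whose median is within $2e_j$ of the largest.

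Let $G_j$ be the largest gap $\rho^*-\langle u^\gamma,\mu\rangle$ among classes entering phase $j$. It is nonincreasing in $j$, and $G_j\le4e_{j-1}$ if no earlier phase failed. Splitting on the first failure gives
$$\mathbb EG_j\le4e_{j-1}+\sum_{i<j}4e_{i-1}T_i/T .$$
Fix a bounded bias function. The gap of $\gamma$ equals $\langle u^\gamma,\Delta\rangle$. By (M2) and optional stopping, phase $j$ adds at most $2T_j\mathbb EG_j+C\ell_j$ to $\mathbb E\sum_t\Delta_{x_t}$. Since $\sum_jT_j\le2T$, the regret is at most
$$24\sum_jT_je_{j-1}+C\log^2T\le C_0(v\Gamma T)^{1/p}(\log K)^{1/q}+C\log^2T.\qquad\blacksquare$$

**Existence of the limit.** Apply Theorem 1 with $P'=P$ and take the infimum over $\mathsf A$. By (2), for all $\tilde T\ge T$,
$$\frac{R_T^*(P)}{T^{1/p}}\le(1+6\lambda)\frac{R^*_{\tilde T}(P)}{\tilde T^{1/p}}+C\lambda .$$
Here $\lambda$ depends only on $T$. Take the limit inferior in $\tilde T$, and then the limit superior in $T$. This shows that the limit exists. It is positive by Lemma 3 and finite by Lemma 4.

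**Regret of Heavy-Minimax.** By (M1) and Hoeffding's inequality, with probability at least $1-C/T$ every entry of $\hat P$ is within $C\sqrt{\iota/n}\le\eta\le\kappa/2$ of $P$. In that case the supports agree and $\hat P\in\mathcal P_{\kappa/2}$. The complement contributes at most $C$ to the regret.

Condition on such a $\hat P$. The first $n$ steps, and stopping Heavy-Sim $n$ steps early, change the regret by at most $2n$. By Theorem 1, for every admissible $\nu$ the conditional regret of $\mathsf U$ is at most
$$(1+6\lambda)R_T^*(\hat P)+Cn\iota^2 .$$
Now apply Theorem 1 with the roles exchanged, so that $\hat P$ is the true kernel and $P$ is the model. This gives
$$R_T^*(\hat P)\le(1+6\lambda)R_T^*(P)+Cn\iota^2 .$$
Finally, $n\iota^2\le\lambda T^{1/p}\le C\lambda R_T^*(P)$ by (2) and Lemma 3. Hence $\mathrm{Reg}_T(\mathsf U,P)\le(1+C\lambda)R_T^*(P)$. The lower bound in the theorem holds by the definition of $R_T^*(P)$. $\blacksquare$

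## C Proof of Theorem 3

Let $G$ be a graph on $\{1,\dots,m\}$ with independence number $\alpha$. We may assume $\alpha\ge16$, since smaller values can be found by enumeration. Put $w=1/(4\lceil m^{1/q}\rceil)$.

The kernel $P_G$ has an initial hub with actions $1,\dots,m$, and states $0,\dots,m$ with one action each. Hub action $i$ leads to state $i$ with probability $w$, to each neighbor of $i$ with probability $1/(4m)$, and otherwise to state $0$. Call these probabilities $P_{ij}$. Every non-hub state returns to the hub with probability $1/m$ and otherwise stays put.

There is one class for each hub action $i$. It gives mass $\frac1{m+1}$ to that action and mass $\frac m{m+1}P_{ij}$ to state $j$. We show that
$$c_0\,m^{-1/(pq)}\alpha^{1/q}\le v^{-1/p}\,\mathfrak C(P_G)\le C_0(\alpha\log m)^{1/q}.\tag{8}$$

**Upper bound.** Given a nonempty vertex set $\mathcal I$, let $\omega$ be the average of three distributions on $\mathcal I$:

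- the uniform distribution;
- the uniform distribution on a maximal independent subset of $\mathcal I$;
- a maximizer of $\sum_j\log d_j$, where $d_j$ is the weight placed on the neighbors of $j$, and $j$ ranges over vertices with a neighbor in $\mathcal I$.

First-order optimality of the third distribution gives $\sum_{j\sim i}1/d_j\le m$ for each $i\in\mathcal I$. For the class of $i$, the terms of (7) are bounded as follows.

- The hub action contributes at most $(3m)^\epsilon/(m+1)\le3$.
- State $0$ contributes at most $2$, since every hub action enters it with probability at least $\frac12$.
- The maximal independent set contains $i$ or a neighbor of $i$, so $\sum_l\omega_lP_{li}\ge1/(12\alpha m)$. Since $w^pm^\epsilon\le1$, state $i$ contributes at most $w(12\alpha mw)^\epsilon\le12\alpha^\epsilon$.
- The neighbors of $i$ contribute at most $\sum_{j\sim i}\frac1{4m}\cdot\frac3{d_j}\le1$.

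Lemma 4 with $\Gamma=18\alpha^\epsilon$ gives the upper bound in (8).

**Lower bound.** Let $\mathcal I$ be a maximum independent set. Take a learner with $\mathrm{Reg}_T\le R_T^*(P_G)+1=o(T)$. In the null instance, hub actions outside $\mathcal I$ pay $0$ and all other pairs pay $\frac12$. The learner plays the former $o(T)$ times in expectation.

Each stay away from the hub has mean length $m$. By Wald's identity, the expected number of hub visits is at most $(T+m)/m$. An action in $\mathcal I$ enters a state of $\mathcal I$ with probability exactly $w$. So, once $T$ is large enough,
$$\sum_{j\in\mathcal I}\mathbb E_0N_j\le w(T+m)+o(T)\le2wT .$$
Choose $j\in\mathcal I$ with $\mathbb E_0N_j\le2wT/\alpha$.

Now give state $j$ the law (6) with the plus sign and $\beta=\alpha/(32wT)$. Couple this run with the null run until the first jump. A jump occurs with probability at most $\beta\,\mathbb E_0N_j\le1/16$.

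Since $P_{ij}\le w$ for all $i$, the expected number of visits to $j$ after that jump is at most $m+w(T+m)\le2wT$. Therefore, in the new instance,
$$\mathbb EN_j\le2wT/\alpha+2wT/16\le wT/4 .$$
The optimal average reward is at least $\frac12+\delta_\beta w/2$. The regret is thus at least
$$\delta_\beta wT/4\ge c_0\,\alpha^{1/q}(vwT)^{1/p}.$$
As $w\ge m^{-1/q}/8$, the lower bound in (8) follows.

**Reduction.** The kernel is computable in polynomial time and has $S=m+2$ states. By (8), an $S^c$-approximation of $\mathfrak C(P_G)$ determines $\alpha$ within a factor $O(m^{cq+1/p}\log m)$. Since $c<1/q^2$, we have $cq+1/p<1$. For every $\tau>0$, approximating the independence number within $m^{1-\tau}$ is NP-hard (Zuckerman, 2007). $\blacksquare$

## D Proof of Theorem 4

There are two classes, so Lemma 4 gives $\limsup_TR_T^*(P_\theta)/\sqrt T\le C_0\sqrt v$. It suffices to show that, for almost every $\theta$,
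$$\mathrm{Reg}_T(\mathsf A_T,P_\theta)>\sqrt{DT}/1000\quad\text{for infinitely many }T.$$

**Two nearby kernels.** Let $\delta_T=1/(18\sqrt{DT})$. Consider two points $\theta^\pm=(\theta_0,\bar\theta_1,\bar\theta_2\pm\delta_T)$ of $\Theta$. Give both the same deterministic rewards: $1$ in state $1$, and $\frac34-\bar\theta_a/(4\theta_0)\in[0,1]$ for action $a$ in state $0$.

Set $g(0)=0$, $g(1)=1/(4\theta_0)\le D/2$ and $d=\delta_T/(4\theta_0)\ge D\delta_T/4$. Under $\theta^\pm$, the quantity $\mu_x+P_xg-g(s)$ equals $\frac34\pm d$ at $x=(0,2)$ and $\frac34$ at the other pairs. The class containing $(0,2)$ gives that pair mass at least $\frac13$.

If $N$ counts the plays of $(0,2)$, the two regrets are therefore at least
$$d\,(T/3-\mathbb E_+N)-D/2\qquad\text{and}\qquad d\,\mathbb E_-N-D/2 .$$
Each step adds at most $16D\delta_T^2$ to the Kullback–Leibler divergence between the two runs. By Pinsker's inequality, their total variation distance is at most $\sqrt8/18<1/6$. So the regrets sum to at least
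$$dT/6-D\ge\sqrt{DT}/432-D .$$
Once $T$ is large in terms of $D$, one of them exceeds $\sqrt{DT}/1000$.

**Almost every kernel.** We finish with an argument in the spirit of Le Cam's theorem that superefficiency occurs only on null sets. Let $F_{T_0}$ be the set of $\theta\in\Theta$ with $\mathrm{Reg}_T(\mathsf A_T,P_\theta)\le\sqrt{DT}/1000$ for all $T\ge T_0$. It is Borel, because worst-case regret is a supremum of continuous functions of $\theta$.

We have shown that $F_{T_0}$ is disjoint from its translate by $(0,0,2\delta_T)$ for all sufficiently large $T$. By Steinhaus's theorem, a set of positive measure meets all its sufficiently small translates. So $F_{T_0}$ is null, and so is the union of these sets over $T_0$. $\blacksquare$
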